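# Limits of the innovation form of Generalized Linear Switched Systems with inputs: heavy-tailed innovations and the exact exponent of prediction error minimization under i.i.d. switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouphael, Mejari, Petreczky and Belkoura showed that stationary Generalized Linear Switched Systems (GLSS) with inputs have an innovation form. They argued that it can serve system identification as it does for time-invariant systems. We determine where this analogy fails. We assume independent i.i.d. switching, input and noise with finite moments, bounded densities for the input and measurement noise, fourth-moment stability and a minimal stochastic part. The innovation form then has an index $\alpha\in(2,\infty]$, and its noise has no finite moment of order $q\ge\alpha$. From $N$ samples, prediction error minimization at the true order recovers both the predictor and the deterministic component with error $N^{-\gamma+o(1)}$, where $\gamma=\min\{1/2,\,1-2/\alpha\}$. Under a fixed stability margin, no other model order improves the exponent for the predictor, whereas a covariance estimator attains $N^{-1/2}$. Every $\gamma\in(0,1/2]$ occurs for a one-state, two-mode system with bounded data.

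## I. Introduction

We consider data generated by a stochastic *Generalized Linear Switched System* (GLSS)

$$
\begin{aligned}
\mathbf x^\circ(t+1)&=\sum_{\sigma=1}^{n_\mu}\big(A^\circ_\sigma \mathbf x^\circ(t)+B^\circ_\sigma \mathbf u(t)+K^\circ_\sigma \mathbf v(t)\big)\boldsymbol\mu_\sigma(t),\\
\mathbf y(t)&=C^\circ \mathbf x^\circ(t)+D^\circ \mathbf u(t)+F^\circ \mathbf v(t)+\boldsymbol\eta(t),\qquad t\in\mathbb Z .
\end{aligned}\tag{1}
$$

The output $\mathbf y(t)\in\mathbb R^{n_y}$, the input $\mathbf u(t)\in\mathbb R^{n_u}$ with $n_u\ge1$, and the switching process $\boldsymbol\mu$ are observed. The disturbance $\mathbf v$ and the measurement noise $\boldsymbol\eta$ are not. Switched systems and affine linear parameter-varying (LPV) systems with a constant output equation have this form.

**Context and motivation:** In [1] the output is split as $\mathbf y=\mathbf y^d+\mathbf y^s$, where the deterministic component $\mathbf y^d$ is driven by the input and the stochastic component $\mathbf y^s$ by the noise. From this decomposition, [1] derives a representation in *innovation form*,

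$$
\begin{aligned}
\mathbf x(t+1)&=\sum_{\sigma=1}^{n_\mu}\big(A_\sigma \mathbf x(t)+B_\sigma \mathbf u(t)+K_\sigma \mathbf e(t)\big)\boldsymbol\mu_\sigma(t),\\
\mathbf y(t)&=C\mathbf x(t)+D\mathbf u(t)+\mathbf e(t),
\end{aligned}\tag{2}
$$

where $\mathbf e$ is the error of an optimal linear predictor. The authors conclude that minimal representations (2) share the properties that make linear time-invariant (LTI) innovation forms useful for identification. Prediction error minimization (PEM) is one of the uses they name.

For an LTI system with measurement noise, the innovation is obtained from the data by a stable filter, so it has as many moments as the data. Under standard conditions PEM converges at the rate $N^{-1/2}$ [5], even if the innovations are merely uncorrelated [6]. The construction in [1] takes place in a Hilbert space and provides two moments. We ask whether it can be strengthened to provide more, and what the answer means for identification.

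**Contribution:** We show that no moment of order above two can be guaranteed, and that PEM can be polynomially slow as a result. For example, let

$$
\mathbf y(t)=\mathbf u(t)+\mathbf v(t)+\sqrt2\,\boldsymbol\mu_1(t-1)\mathbf v(t-1)+\boldsymbol\eta(t).\tag{3}
$$

Here $\boldsymbol\mu_1=1-\boldsymbol\mu_2\in\{0,1\}$ is a fair coin, and $\mathbf u,\mathbf v,\boldsymbol\eta$ are centred uniform variables with standard deviations $1,1,\nu$. The data are bounded and 1-dependent. Nevertheless, the error of PEM is $N^{-\gamma+o(1)}$ with

$$
\gamma=\min\Big\{\frac12,\ \frac{4}{\ln 2}\operatorname{arsinh}\frac\nu2\Big\}.\tag{4}
$$

For $\nu=0.05$ this gives $\gamma\approx0.144$, and $\gamma\to0$ as $\nu\to0$.

The example is an instance of results which hold for every system satisfying Assumptions 1 and 2 below. They involve one index $\alpha$, computed from the matrices $A_\sigma-K_\sigma C$ and the law of $\boldsymbol\mu$.

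1. The innovation inherits the $q$th moment of the data exactly when $q<\alpha$.
2. For every fixed model order and stability margin, all stationary points of the PEM criterion are at distance at least $N^{-\gamma-o(1)}$ from the optimal predictor, where $\gamma=\min\{1/2,1-2/\alpha\}$.
3. At the true order this exponent is exact, also for the deterministic component. PEM has the rate $N^{-1/2}$ if and only if one explicit matrix is stable.
4. An estimator based on finitely many covariances always has the rate $N^{-1/2}$.

Every $\alpha\in(2,\infty)$ occurs for every switching law in our class with $n_\mu\ge2$. Within this class, only the LTI case is free of the effect.

**Related work:** Existence, minimality and uniqueness of innovation forms are treated in [1]–[4]. A consistent covariance algorithm, followed by a gradient-based refinement, is given in [2]. In [3], mean-square stability of the matrices $A_\sigma-K_\sigma C$ is shown to suffice for a representation to be in innovation form. We show that this condition does not suffice for the usual rate of PEM.

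The closest statistical results concern least squares for ARMA models with observed regimes [7], [8]. They give sufficient conditions for consistency and asymptotic normality. Recent finite-sample bounds for bilinear systems [9] treat models whose optimal prediction error is an i.i.d. noise. In these works the properties of the model noise are hypotheses. Here the noise of (2) is constructed from (1). It is white in the wide sense but depends on the past switching, and this dependence causes the slow rate.

That random linear recursions produce power tails goes back to Kesten [10]. The exponent $1-2/\alpha$ is familiar from quasi-likelihood estimation of GARCH models with heavy-tailed errors [11], [12], where the data themselves are heavy-tailed. We know of no earlier result in which passing to the innovation form causes this behaviour for bounded data. Our results do not concern the innovation form of [13], whose gain depends on the whole scheduling history.

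## II. Preliminaries

**Probability theory:** We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\mathbf z\|_q=(E|\mathbf z|^q)^{1/q}$. The symbols $O_P$ and $o_P$ have their usual meaning. The letter $c$ denotes positive constants which may change between occurrences. They never depend on $N$ or on the individual candidate model.

**Finite sequences:** Let $\Sigma=\{1,\dots,n_\mu\}$. The set of words over $\Sigma$ is $\Sigma^*$, the empty word is $\epsilon$, and $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. For $w=\sigma_1\cdots\sigma_L$ put $|w|=L$ and

$$
\boldsymbol\mu_w(t)=\boldsymbol\mu_{\sigma_1}(t-L+1)\cdots\boldsymbol\mu_{\sigma_L}(t),\qquad p_w=p_{\sigma_1}\cdots p_{\sigma_L},
$$

where $p_\sigma=E[\boldsymbol\mu_\sigma(t)^2]$. Empty products equal one. As in [1], a process $\mathbf b$ defines the regressors
$$\mathbf z^{\mathbf b}_w(t)=p_w^{-1/2}\,\mathbf b(t-|w|)\,\boldsymbol\mu_w(t-1).$$

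**Notation for matrices:** For a family $X=\{X_\sigma\}_{\sigma\in\Sigma}$ let $X(t)=\sum_\sigma X_\sigma\boldsymbol\mu_\sigma(t)$. For square matrices let $X_w=X_{\sigma_L}\cdots X_{\sigma_1}$ and $\Pi^X_L=X(L)\cdots X(1)$. For $q=2,4$, let $\rho_q(X)$ be the spectral radius of $E[X(t)^{\otimes q}]$.

**Assumption 1 (Data generator).**

1. The processes $\boldsymbol\mu,\mathbf u,\mathbf v,\boldsymbol\eta$ are i.i.d., mutually independent, and have finite moments of all orders. The last three have zero mean and nonsingular covariances.
2. We have $p_\sigma>0$ and $E[\boldsymbol\mu_\sigma(t)\boldsymbol\mu_\tau(t)]=0$ for $\sigma\ne\tau$. Some linear combination of the $\boldsymbol\mu_\sigma(t)$ equals $1$.
3. The coordinates of $\mathbf u(t)$ and $\boldsymbol\eta(t)$ are independent and have bounded densities.
4. We have $\rho_4(A^\circ)<1$, and $\mathbf x^\circ$ is the stationary solution of (1).

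Thus (1) is a stationary GLSS in the sense of [1], with noise $(\mathbf v,\boldsymbol\eta)$. Item 2 covers i.i.d. modes and white LPV scheduling [1, Examples 1–2].

**Definition 1 (Moment index).** For a family $X$ of square matrices,
$$\alpha(X)=\sup\{q>0:\ E|\Pi_L^X|^q<1\text{ for some }L\ge1\},\qquad\sup\emptyset=0.$$

By Jensen's inequality and dominated convergence, this set is the open interval $(0,\alpha(X))$. The sequence $E|\Pi^X_L|^q$ is submultiplicative, and each term is continuous in $X$. Hence:

- If $q<\alpha(X)$, then $\|\Pi_L^{X'}\|_q\le c\kappa^L$ for some $\kappa<1$, uniformly for $X'$ near $X$.
- If $q\ge\alpha(X)$, then $E|\Pi_L^X|^q\ge1$ for all $L\ge1$.

For $q=2,4$, the number $|\Pi|^q$ is both a linear function of $\Pi^{\otimes q}$ and its norm. Therefore $\rho_q(X)=\lim_L(E|\Pi^X_L|^q)^{1/L}$. In particular, $\alpha(X)>q$ if and only if $\rho_q(X)<1$.

**Series and realizations:** A *series* is a family of matrices $f=\{f_w\}_{w\in\Sigma^*}$ of a common size. Put

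$$
f_L(t)=\sum_{|w|=L}f_w\boldsymbol\mu_w(t-1),\qquad (f\mathbf b)(t)=\sum_{L\ge0}f_L(t)\mathbf b(t-L).
$$

Composition of these filters corresponds to the product $(fg)_w=\sum_{w=w'w''}f_{w''}g_{w'}$. We use the inner product $\langle f,g\rangle=\sum_wp_w\operatorname{tr}(f_wg_w^T)$ and, for $q\ge2$ and $0<\kappa<1$, the norms

$$
\|f\|^2=\langle f,f\rangle=\sum_L\|f_L\|_2^2,\qquad [f]_q=\sum_L\|f_L\|_q,\qquad [f]_{q,\kappa}=\sup_L\kappa^{-L}\|f_L\|_q .
$$

Let $\boldsymbol\xi=(\mathbf u,\mathbf v,\boldsymbol\eta)$. A process $\mathbf b$ is *causal* if $\mathbf b(t)$ is a fixed function of $\{\boldsymbol\mu(t-j)\}_{j\ge1}$ and $\{\boldsymbol\xi(t-j)\}_{j\ge0}$. In that case $\mathbf b(t-L)$ is independent of $f_L(t)$. Independence and Young's convolution inequality give

$$
\|f\mathbf b\|_q\le[f]_q\|\mathbf b\|_q,\qquad \|fg\|\le\min\{[f]_2\|g\|,\ \|f\|[g]_2\}.\tag{5}
$$

A *realization* of $f$ of dimension $n$ is a triple $(X,K,C)$, with $X_\sigma\in\mathbb R^{n\times n}$, such that $f_{\sigma w}=CX_wK_\sigma$. The term $f_\epsilon$ is unrestricted. The realization is *minimal* if the columns of the matrices $X_wK_\sigma$ with $|w|<n$ span $\mathbb R^n$, and so do the rows of the matrices $CX_w$ with $|w|<n$.

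We collect the data in $\mathbf r=(\mathbf y,\mathbf u)$. By Assumption 1, $\mathbf r=T\boldsymbol\xi$ for a series $T$ such that $\|T_L\|_4$ decays exponentially. Let $G$ be the block of $T$ from $\mathbf u$ to $\mathbf y$. The decomposition of [1, Theorem 1] is $\mathbf y^d=G\mathbf u$ and $\mathbf y^s=\mathbf y-G\mathbf u$. The process $\mathbf y^s$ is a function of $(\boldsymbol\mu,\mathbf v,\boldsymbol\eta)$.

**Innovation form:** The *innovation* $\mathbf e(t)$ is $\mathbf y(t)$ minus its orthogonal projection on the closed span of the coordinates of $\mathbf u(t)$ and $\{\mathbf z_w^{\mathbf r}(t)\}_{w\in\Sigma^+}$. A tuple $\mathbf S=(A,B,K,C,D)$ is an *innovation form* if $\rho_2(A)<1$ and (2) holds for the stationary state $\mathbf x$. This state is a mean-square convergent series in the $\mathbf z_w^{\mathbf u}(t)$ and $\mathbf z_w^{\mathbf e}(t)$, $w\in\Sigma^+$.

**Assumption 2 (Minimal stochastic part).** The data have an innovation form $\mathbf S$ of dimension $n\ge1$ for which $(A,K,C)$ is minimal.

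This is the minimality hypothesis of [1, Corollaries 2–3], in the form given by [3, Theorem 4].

**Models and prediction error minimization:** A *model* is any tuple $\hat{\mathbf S}=(\hat A,\hat B,\hat K,\hat C,\hat D)$ of compatible sizes. Put $\hat M_\sigma=\hat A_\sigma-\hat K_\sigma\hat C$ and define

$$
\hat G_\epsilon=\hat D,\quad \hat G_{\sigma w}=\hat C\hat A_w\hat B_\sigma,\qquad
\hat h_\epsilon=I,\quad \hat h_{\sigma w}=-\hat C\hat M_w\hat K_\sigma .
$$

Solving the model equations (2) for the noise shows that the map from $\mathbf r$ to the prediction error is the series $\hat\pi=\hat h\,[I,\,-\hat G]$. Its coefficients are

$$
\hat\pi_\epsilon=[I,\,-\hat D],\qquad \hat\pi_{\sigma w}=-\hat C\hat M_w[\hat K_\sigma,\ \hat B_\sigma-\hat K_\sigma\hat D].\tag{6}
$$

For $\hat{\mathbf S}=\mathbf S$ we write $M,h,\pi$. Running the predictor from the zero state gives the PEM criterion

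$$
V_N(\hat{\mathbf S})=\frac1N\sum_{t=1}^N\Big|\sum_{L=0}^{t-1}\hat\pi_L(t)\mathbf r(t-L)\Big|^2 .
$$

Following [3], a model is *stably invertible* if $\rho_2(\hat M)<1$. Its stationary prediction error is then $\hat{\mathbf e}=\hat\pi\mathbf r$. We measure its quality by

$$
\Delta(\hat{\mathbf S})=\|\hat{\mathbf e}(t)-\mathbf e(t)\|_2,\qquad \Delta^d(\hat{\mathbf S})=\|\hat G-G\| .
$$

By orthogonality, $\Delta^2$ is the excess prediction error variance. If $\rho_2(\hat A)<1$, then $\Delta^d$ is, up to constant factors, the root mean square error in the deterministic component.

For $\rho<1$, let $\mathcal M(k,\rho)$ be the set of models of dimension $k$ with $\rho_2(\hat M)\le\rho$. The entries of these models are not required to be bounded.

## III. Main result

Assumptions 1 and 2 are in force in Theorems 1–4. Put

$$
\alpha=\alpha(M),\qquad\gamma=\min\{1/2,\ 1-2/\alpha\}.
$$

**Theorem 1 (Moments of the innovation).**

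1. We have $\alpha>2$. If $q\ge\alpha$, then $E|\mathbf e(t)|^q=\infty$. If $2\le q<\alpha$ and $E|\mathbf y(t)|^q<\infty$, then $E|\mathbf e(t)|^q<\infty$.
2. Let $\alpha<a<q<\infty$. There are $c,\delta>0$ such that every stably invertible model, of any dimension, with $0<\Delta(\hat{\mathbf S})<\delta$ satisfies
$$E|\hat{\mathbf e}(t)|^q\ge c\,\Delta(\hat{\mathbf S})^{-2(q-a)/(a-2)}.$$

The proof is in Appendix V-A. The second part shows that the $q$th moment cannot be kept bounded by approximating the innovation form, whatever the number of states.

For the rates, let $\mathcal I=(\gamma,\infty)$ if $\alpha\ne4$, and $\mathcal I=[1/2,\infty)$ if $\alpha=4$.

**Theorem 2 (Lower bound for every order).** Fix $k\ge1$ and $\rho<1$. Let $\mathcal C_N$ be the set of models in $\mathcal M(k,\rho)$ at which $\partial V_N/\partial\hat D=0$. For every $\beta\in\mathcal I$,
$$N^\beta\inf_{\hat{\mathbf S}\in\mathcal C_N}\Delta(\hat{\mathbf S})\to\infty\quad\text{in probability.}$$

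The proof, in Appendix V-B, bounds the infimum below by a random variable with this property. The set $\mathcal C_N$ contains every local minimizer of $V_N$ over every subclass of $\mathcal M(k,\rho)$ in which $\hat D$ is a free parameter. No identifiability of the subclass is needed.

**Theorem 3 (Exact exponent).** Let $\rho_2(M)<\rho<1$. With probability tending to one, $V_N$ attains its minimum on $\mathcal M(n,\rho)$. Let $\hat{\mathbf S}_N$ be any minimizer, and let $\Delta_N$ be either $\Delta(\hat{\mathbf S}_N)$ or $\Delta^d(\hat{\mathbf S}_N)$. Then
$$\Delta_N=N^{-\gamma+o_P(1)} .$$
Moreover, $\Delta_N=O_P(N^{-1/2})$ if and only if all eigenvalues of
$$E\big[(A(t)-K(t)C)^{\otimes4}\big]$$
lie in the open unit disc.

The proof is in Appendix V-C. For i.i.d. modes the last matrix is $\sum_\sigma p_\sigma(A_\sigma-K_\sigma C)^{\otimes4}$.

Intuitively, the optimal predictor is stable only on average. A record of length $N$ contains a short stretch of switching values along which the predictor amplifies signals by about $N^{1/\alpha}$. It amplifies both the input and the noise. Their product contributes about $N^{2/\alpha}$ to the gradient of $NV_N$, which exceeds the usual $N^{1/2}$ when $\alpha<4$.

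The next result shows that the loss is due to the method.

**Theorem 4 (Covariance estimator).** Let $\rho_2(M)<\rho<1$. There is an estimator $\tilde{\mathbf S}_N\in\mathcal M(n,\rho)$ such that
$$\Delta(\tilde{\mathbf S}_N)+\Delta^d(\tilde{\mathbf S}_N)=O_P(N^{-1/2}).$$
It uses only $N$, $n$, $\rho$, the numbers $p_\sigma$, and the empirical covariances of $\mathbf r(t)$ with $\mathbf z^{\mathbf r}_w(t)$ for $|w|\le2n$.

The estimator follows the covariance approach of [2], [4]. The proof is in Appendix V-D.

**Remark 1 (Known noise model).** Suppose that $A,B,K,C$ are known and only $D$ is estimated. Then $\Delta$ is comparable to $|\hat D-D|$, and Theorem 2 applies. On the other hand, ordinary regression of $\mathbf y(t)$ on $\mathbf u(t)$ estimates $D$ at the rate $N^{-1/2}$, by (11) below. For $\alpha<4$, prewhitening with the exact innovation filter is therefore polynomially worse than ignoring the noise model.

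It remains to determine which indices occur.

**Corollary 1 (Every exponent occurs).** Let $\boldsymbol\mu$ be any switching process allowed by Assumption 1 with $n_\mu\ge2$, and let $2<\alpha_0<\infty$. There is a one-state system (1) with $A^\circ=0$ and scalar uniform $\mathbf u,\mathbf v,\boldsymbol\eta$ which satisfies Assumptions 1–2 and has $\alpha=\alpha_0$. Its data are 1-dependent, and they are bounded if $\boldsymbol\mu$ is bounded. In particular, every $\gamma\in(0,1/2]$ occurs in Theorems 2 and 3.

*Proof.* The span of the $\boldsymbol\mu_\sigma(t)$ contains $1$ and a nonconstant variable $\phi$. Since $(\phi+1)^2-\phi^2$ is not constant, at least one of $|\phi|$ and $|\phi+1|$ is not constant. Normalizing, we get a linear combination $\ell(t)$ of the $\boldsymbol\mu_\sigma(t)$ such that $\|\ell\|_2=1$ and $q\mapsto\|\ell\|_q$ is strictly increasing.

For $\lambda\in(0,1)$, consider
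$$\mathbf x^\circ(t+1)=\ell(t)\mathbf v(t),\qquad \mathbf y=\mathbf x^\circ+\mathbf u+\mathbf v+\boldsymbol\eta,$$
with $E\mathbf u^2=E\mathbf v^2=1$ and $E\boldsymbol\eta^2=\nu^2=\lambda+\lambda^{-1}-2$. Assumption 1 holds, and $\mathbf y^s=\mathbf y-\mathbf u$. By (5), the series
$$\mathbf e'(t)=\sum_{L\ge0}(-\lambda)^L\ell(t-1)\cdots\ell(t-L)\,\mathbf y^s(t-L)$$
converges in mean square and defines a causal process. We show that it is the innovation.

With $\mathbf b=\mathbf v-\lambda\mathbf e'$ we have

$$
\begin{aligned}
\mathbf y^s(t)&=\mathbf e'(t)+\lambda\ell(t-1)\mathbf e'(t-1),\\
\mathbf e'(t)&=\mathbf v(t)+\boldsymbol\eta(t)+\ell(t-1)\mathbf b(t-1).
\end{aligned}\tag{7}
$$

The second identity gives $E[\mathbf e'(t)\mathbf v(t)]=1$ and
$$E\mathbf e'^2=2+\nu^2-2\lambda+\lambda^2E\mathbf e'^2 .$$
Hence $E\mathbf e'^2=1/\lambda$ and $E[\mathbf b(t)\mathbf e'(t)]=0$.

Let $R_w=E[\mathbf e'(t)\mathbf e'(t-|w|)\boldsymbol\mu_w(t-1)]$. By (7) and independence,
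$$R_{w\tau}=E[\ell(t)\boldsymbol\mu_\tau(t)]\;E[\mathbf b(t)\mathbf e'(t-|w|)\boldsymbol\mu_w(t-1)].$$
The last factor is $0$ for $w=\epsilon$ and $-\lambda R_w$ otherwise. By induction, $R_w=0$ for all $w\in\Sigma^+$.

By the first identity in (7), $\mathbf e'(t)$ is then orthogonal to all $\mathbf z_w^{\mathbf y^s}(t)$, $w\in\Sigma^+$. By independence, it is also orthogonal to $\mathbf u(t)$ and all $\mathbf z_w^{\mathbf u}(t)$. By construction, $\mathbf y(t)-\mathbf e'(t)$ lies in the closed span of these variables. Thus $\mathbf e'=\mathbf e$.

It follows that $A=B=0$, $K(t)=\lambda\ell(t)$, $C=D=1$ is an innovation form, and it satisfies Assumption 2. Since $\|\Pi_L^M\|_q=(\lambda\|\ell\|_q)^L$, the choice $\lambda=1/\|\ell\|_{\alpha_0}$ gives $\alpha=\alpha_0$. ∎

For the fair coin, take $\ell=\sqrt2\boldsymbol\mu_1$, so that $\|\ell\|_q=2^{1/2-1/q}$. If $\lambda>2^{-1/2}$, then $1-2/\alpha=-2\log_2\lambda$, and otherwise $\alpha=\infty$. Since $-\ln\lambda=2\operatorname{arsinh}(\nu/2)$, this proves (4).

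## IV. Conclusion

The innovation form of [1] guarantees two moments, and this cannot be improved even for bounded data and one state. Under Assumptions 1–2, the convergence exponent of PEM is $\min\{1/2,1-2/\alpha\}$. The loss also affects the deterministic component, although covariance methods recover the whole model at the rate $N^{-1/2}$. We have not determined the subpolynomial factor in Theorem 3, and our proofs do not cover Markov switching.

## V. Appendix: Proofs of Theorems 1–4

### A. Proof of Theorem 1

**Lemma 1.** Let $(X,K,C)$ be a minimal realization of $f$ of dimension $n$. There is $\delta>0$ such that for all $L\ge1$ and $s>0$,

$$
\sum_{j=1}^{2n-1}P(|f_{L+j}|\ge\delta s)\ge\delta\,P(|\Pi^X_L|\ge s).\tag{8}
$$

Consequently, $\sum_LE|f_L|^q<\infty$ implies $q<\alpha(X)$.

*Proof.* For a constant matrix $\Pi$ define
$$\Xi(\Pi)=\sum_{i,j=0}^{n-1}\big|C\,X(L+i)\cdots X(L+1)\;\Pi\;X(0)\cdots X(1-j)\,K(-j)\big|^2 .$$
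By orthogonality of the $\boldsymbol\mu_\sigma$ and minimality,
$$E\,\Xi(\Pi)=\sum_{|w|,|w'|<n,\ \sigma\in\Sigma}p_wp_{w'}p_\sigma|CX_w\Pi X_{w'}K_\sigma|^2\ge c|\Pi|^2 .$$
Also $E\,\Xi(\Pi)^2\le c|\Pi|^4$. The Paley–Zygmund inequality gives $P(\Xi(\Pi)\ge c_0|\Pi|^2)\ge c_0$, with $c_0>0$ independent of $\Pi$ and $L$.

The random function $\Xi$ is independent of $\Pi_L^X$, and
$$\Xi(\Pi^X_L)=\sum_{i,j=0}^{n-1}|f_{L+i+j+1}(L+i+1)|^2 .$$
Conditioning on $\Pi^X_L$ and taking a union bound gives (8). Integrating (8) against $s^{q-1}ds$ gives $E|\Pi_L^X|^q\le c\sum_{j=1}^{2n-1}E|f_{L+j}|^q$, which proves the last claim. ∎

For $n_y\times(n_y+n_u)$ series with finite $[\cdot]_2$, define
$$Q(f,g)=E\big[(f\mathbf r)(t)^T(g\mathbf r)(t)\big].$$

**Lemma 2.** We have $\alpha>2$, $\mathbf e=\pi\mathbf r$ and $\pi=h[I,-G]$. For $q\ge2$ and every stably invertible model, including $\mathbf S$,

$$
E|\hat{\mathbf e}(t)|^q\ge c\sum_LE|\hat h_L|^q .\tag{9}
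$$

Moreover, there are $c_1,c_2>0$ such that

$$
c_1\|f\|^2\le Q(f,f)\le c_2\|f\|^2,\tag{10}
$$

and $Q(f,\pi)=0$ whenever the first $n_y$ columns of $f_\epsilon$ vanish.

*Proof.* Eliminating $\mathbf e$ from the state equation in (2) and iterating $m$ times gives
$$\mathbf e(t)=\sum_{L=0}^m\pi_L(t)\mathbf r(t-L)-CM(t-1)\cdots M(t-m)\mathbf x(t-m).$$
The state $\mathbf x(t-m)$ depends only on $(\boldsymbol\mu,\boldsymbol\xi)$ before time $t-m$. Hence $\mathbf e(t)$ equals $\sum_{L\le m}h_L(t)\boldsymbol\eta(t-L)$ plus a term which does not involve $\boldsymbol\eta(t-m),\dots,\boldsymbol\eta(t)$.

Conditionally on all the other driving variables, the second moment of $\mathbf e(t)$ is therefore at least $c\sum_{L\le m}|h_L(t)|^2$. Jensen's inequality and $m\to\infty$ give (9) for $\mathbf e$ and $h$. The same argument applies to $\hat{\mathbf e}=\hat\pi\mathbf r$.

The triple $(M,K,C)$ is minimal. Indeed, replacing $A_\sigma$ by $A_\sigma-K_\sigma C$ changes neither the invariant subspaces containing all $\operatorname{Im}K_\sigma$ nor those contained in $\ker C$. So (9) with $q=2$ and Lemma 1 give $\alpha>2$. By independence, the remainder in the first display then tends to zero in mean square, and $\mathbf e=\pi\mathbf r$.

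Let $G'$ be the series $\hat G$ of the model $\mathbf S$. Then $\mathbf e=h(G-G')\mathbf u+h\mathbf y^s$. Both $\mathbf e(t)$ and $(h\mathbf y^s)(t)$ are orthogonal to $\mathbf u(t)$ and all $\mathbf z^{\mathbf u}_w(t)$, while the remaining term lies in their closed span. So $h(G-G')=0$, and $h_\epsilon=I$ gives $G'=G$.

For (10), note that $f\mathbf r=(fT)\boldsymbol\xi$. The process $\boldsymbol\xi$ is white, has nonsingular covariance and is independent of $\boldsymbol\mu$. Thus $Q(f,f)$ is comparable to $\|fT\|^2$, and the upper bound follows from (5). Write $f=[f^y,f^u]$. The $\boldsymbol\eta$-block of $fT$ is $f^y$, and its $\mathbf u$-block is $f^yG+f^u$. Hence
$$\|f^y\|\le\|fT\|,\qquad\|f^u\|\le(1+[G]_2)\|fT\|,$$
which gives the lower bound. The last claim is the defining orthogonality of $\mathbf e$. ∎

In particular, $\Delta(\hat{\mathbf S})$ is comparable to $\|\hat\pi-\pi\|$. Also, $Q$ extends continuously to all series with $\|f\|<\infty$.

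The next lemma gives a power tail without the irreducibility and nondegeneracy conditions used in Kesten's theory.

**Lemma 3.** Let $\alpha<a<\infty$. For all sufficiently large $s$ there is $L$ with $1\le L\le c\log s$ such that $P(|h_L|\ge s)\ge s^{-a}$.

*Proof.* Fix $q\in(\alpha,a)$ and write $\Pi_L=\Pi_L^M$. Let $U$ be the subspace of those $x\in\mathbb R^n$ for which $\|\Pi_Lx\|_q$ grows at most polynomially. We have
$$M(L+1)\cdots M(2)M_\sigma x=p_\sigma^{-1}E\big[\boldsymbol\mu_\sigma(1)\Pi_{L+1}x\mid\boldsymbol\mu(2),\dots,\boldsymbol\mu(L+1)\big].$$
Hölder's inequality gives $\|\Pi_LM_\sigma x\|_q\le c\|\Pi_{L+1}x\|_q$, so $U$ is invariant under every $M_\sigma$.

Furthermore, $U\neq\mathbb R^n$. Otherwise, interpolation with the exponential decay of $\|\Pi_L\|_2$ would give $\|\Pi_L\|_\alpha\to0$, which is impossible.

In an orthonormal basis adapted to $U$, write
$$M_\sigma=\begin{bmatrix}M'_\sigma&M''_\sigma\\0&\bar M_\sigma\end{bmatrix},\qquad\bar\Pi_L=\Pi_L^{\bar M}.$$
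We claim that $\sup_L\|\bar\Pi_Lz\|_q=\infty$ for every $z\ne0$. The upper block of $\Pi_L(0,z)$ is
$$\sum_{j=1}^LM'(L)\cdots M'(j+1)\,M''(j)\,\bar\Pi_{j-1}z,$$
and the factors in each term are independent. If the supremum were finite, the $L^q$ norm of this sum would grow at most polynomially. Then $(0,z)\in U$, a contradiction.

By monotone convergence, continuity in $z$ and compactness of the unit sphere, there are $b>1$, an integer $L_0$ and a measurable choice $L(z)\in\{1,\dots,L_0\}$ such that
$$E\big[\min\{|\bar\Pi_{L(z)}z|,b\}^q\big]\ge2\qquad\text{for all }|z|=1 .$$

Start from $t_0=0$ and a unit vector $z_0$. Put $t_{i+1}=t_i+L(z_i/|z_i|)$. Let $z_{i+1}$ be the vector $\bar M(t_{i+1})\cdots\bar M(t_i+1)z_i$, shortened to length $b|z_i|$ if it is longer. If $z_i=0$, put $z_{i+1}=0$ and $t_{i+1}=t_i+1$. The $t_i$ are stopping times, so $2^{-i}|z_i|^q$ is a submartingale. Also $|z_i|\le|\Pi_{t_i}|$.

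For $s>1$, let $\tau$ be the first $i$ with $|z_i|\ge s$, and let $m=\lceil1+q\log_2s\rceil$. Optional stopping at $\min\{\tau,m\}$ gives
$$1\le(bs)^qP(\tau\le m)+2^{-m}s^q\le(bs)^qP(\tau\le m)+\tfrac12 .$$
By a union bound, some $L$ with $1\le L\le L_0m$ satisfies
$$P(|\Pi_L|\ge s)\ge\frac1{2L_0m(bs)^q}.$$
Apply this with $s/\delta$ in place of $s$, and use (8). For large $s$ we obtain $L'\le c\log s$ with $P(|h_{L'}|\ge s)\ge cs^{-q}/\log s$. Since $q<a$, the lemma follows. ∎

*Proof of Theorem 1.* We have $\alpha>2$ by Lemma 2. For $q\ge\alpha$, Lemma 1 and (9) give $E|\mathbf e|^q=\infty$. For $2\le q<\alpha$ we have $[\pi]_q<\infty$, and (5) gives $\|\mathbf e\|_q\le[\pi]_q\|\mathbf r\|_q$.

For the second part, let $d=\|\hat\pi-\pi\|$ and $s=(8d^2)^{-1/(a-2)}$. If $d$ is small, Lemma 3 provides $L$ with $P(|h_L|\ge s)\ge s^{-a}$. By Chebyshev's inequality,
$$P(|\hat h_L-h_L|\ge s/2)\le4d^2/s^2=s^{-a}/2 .$$
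Thus $E|\hat h_L|^q\ge(s/2)^qs^{-a}/2$, and the claim follows from (9) and (10). ∎

### B. Proof of Theorem 2

Let $(f\mathbf r)^0(t)=\sum_{L<t}f_L(t)\mathbf r(t-L)$ and
$$Q_N(f,g)=\frac1N\sum_{t=1}^N(f\mathbf r)^0(t)^T(g\mathbf r)^0(t),$$
so that $V_N(\hat{\mathbf S})=Q_N(\hat\pi,\hat\pi)$. We first compare $Q_N$ with $Q$ uniformly over all realizations of a given dimension. The proof combines the standard polynomial bound for products of generic matrices with the coupling method of Wu [14].

**Lemma 4.** Fix $k$, $\kappa\in(0,1)$ and $q\in[2,4]$. There are random variables $Z_N$ such that
$$|Q_N(f,g)-Q(f,g)|\le Z_N\,[f]_{q,\kappa}[g]_{q,\kappa}$$
for all $f,g$ which have realizations of dimension at most $k$ and finite $[\cdot]_{q,\kappa}$. They satisfy $EZ_N\to0$ if $q=2$, and $EZ_N\le cN^{2/q-1}$ if $q>2$.

*Proof.* Pad all realizations to dimension $k$, and let $m$ be their number of entries. For $L\ge1$, $f_L$ is a polynomial of degree $L+1$ in these entries. Its coefficients are fixed matrix-valued multilinear functions of $\boldsymbol\mu(t-L),\dots,\boldsymbol\mu(t-1)$. So all the $f_L$ lie in one linear space $\mathcal V_L$ of dimension at most $(L+2)^m$. Let $\mathcal V_0$ be the space of constant matrices.

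By Auerbach's lemma, $(\mathcal V_L,\|\cdot\|_q)$ has a basis $\{\phi_{L,i}\}$ of unit vectors whose coordinate functionals have norm one. Regard $\phi_{L,i}$ as a series supported on words of length $L$. By bilinearity, the stated inequality holds with
$$Z_N=\sum_{L,L',i,i'}\kappa^{L+L'}\big|(Q_N-Q)(\phi_{L,i},\phi_{L',i'})\big| .$$

Fix unit vectors $\phi\in\mathcal V_L$ and $\psi\in\mathcal V_{L'}$. Put $\bar L=\max\{L,L'\}$ and
$$Y(t)=(\phi(t)\mathbf r(t-L))^T\psi(t)\mathbf r(t-L').$$
Then $Q(\phi,\psi)=EY$ and $Q_N(\phi,\psi)=N^{-1}\sum_{\bar L<t\le N}Y(t)$. By the Cauchy–Schwarz inequality and independence, $\|Y\|_{q/2}\le\|\mathbf r\|_q^2$.

Let $Y^{(j)}(t)$ be obtained by replacing $(\boldsymbol\mu,\boldsymbol\xi)(t-j)$ with an independent copy. If $j>\bar L$, then $\phi(t)$ and $\psi(t)$ do not change. In $\mathbf r(t-L)=\sum_iT_i(t-L)\boldsymbol\xi(t-L-i)$ only the terms with $i\ge j-L$ change, and the change is independent of $\phi(t)$. The same holds for $\mathbf r(t-L')$ and $\psi(t)$. Hence, for some $\kappa_0<1$,
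$$\|Y(t)-Y^{(j)}(t)\|_{q/2}\le c\kappa_0^{\,j-\bar L},\qquad j>\bar L .$$

Let $\mathcal F_t$ be generated by $(\boldsymbol\mu,\boldsymbol\xi)$ up to time $t$, and set
$$Y_j(t)=E[Y(t)\mid\mathcal F_{t-j}]-E[Y(t)\mid\mathcal F_{t-j-1}]=E[Y(t)-Y^{(j)}(t)\mid\mathcal F_{t-j}].$$
Then $Y(t)-EY=\sum_{j\ge0}Y_j(t)$ and $\sum_j\|Y_j\|_{q/2}\le c(1+\bar L)$. For fixed $j$, the $Y_j(t)$ are martingale differences in $t$.

The von Bahr–Esseen inequality [15] states that $E|\sum_td_t|^s\le2\sum_tE|d_t|^s$ for martingale differences $d_t$ and $1\le s\le2$. Apply it with $s=q/2$ and sum over $j$. The omitted times $t\le\bar L$ contribute at most $\bar L|EY|/N$. We obtain

$$
E|(Q_N-Q)(\phi,\psi)|\le c(1+\bar L)N^{2/q-1}.\tag{11}
$$

For $q>2$, summing (11) proves the claim, because $\dim\mathcal V_L$ grows polynomially.

For $q=2$, the left side of (11) is at most $2\|\mathbf r\|_2^2$. For fixed $\phi,\psi$ it tends to zero, by rescaling them and using (11) with $q=4$. Dominated convergence gives $EZ_N\to0$. ∎

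**Lemma 5.** Fix $k$ and $\rho<\kappa^2<1$. If $f$ has a realization $(X,K,C)$ of dimension at most $k$ with $\rho_2(X)\le\rho$, then $[f]_{2,\kappa}\le c\|f\|$.

*Proof.* Pad the realization to dimension $k$, and let $\mathcal A=\sum_\sigma p_\sigma X_\sigma\otimes X_\sigma$. For $L\ge1$, the number $\|f_L\|_2^2$ is a fixed linear function of $\mathcal A^{L-1}$. By the Cayley–Hamilton theorem, this sequence satisfies a monic linear recurrence of order $k^2$ whose roots have modulus at most $\rho$.

The companion matrices of such recurrences form a compact set. By Cauchy's formula on the circle of radius $\kappa^2$, their $L$th powers are uniformly bounded by $c\kappa^{2L}$. The initial values of the recurrence, and $\|f_0\|_2^2$, are at most $\|f\|^2$. ∎

Let $J_i$ be the matrix which maps $(y,u)$ to $(u_1\iota_i,0)$, where $\iota_i$ is the $i$th unit vector of $\mathbb R^{n_y}$. Since $\hat\pi=\hat h[I,-\hat G]$, and $\hat D$ enters only through $\hat G_\epsilon$,

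$$
\frac{\partial V_N}{\partial\hat D_{i1}}=-2Q_N(\hat\pi J_i,\hat\pi).\tag{12}
$$

Put $\Gamma_N=\max_i|Q_N(\pi J_i,\pi)|$.

**Lemma 6.** For every $\beta\in\mathcal I$, we have $N^\beta\Gamma_N\to\infty$ in probability.

*Proof.* We use the following theorem of Rogozin and Ball, as stated in [16]. If independent real random variables have densities bounded by $b$, then any linear combination whose coefficient vector has Euclidean norm one has density bounded by $\sqrt2\,b$.

Stack all signals over the times $1,\dots,N$. Let $W$ be the block lower triangular matrix with blocks $W_{tt'}=h_{t-t'}(t)$, and let $\Theta=W^TW$. The diagonal blocks of $W$ are identities, so $\Theta$ is positive definite. Since $\pi=h[I,-G]$, we have $(\pi\mathbf r)^0=W(\boldsymbol\eta+\boldsymbol\zeta)$, where
$$\boldsymbol\zeta(t)=\mathbf y(t)-\boldsymbol\eta(t)-\sum_{L<t}G_L(t)\mathbf u(t-L)$$
depends only on $\boldsymbol\mu$, $\mathbf v$ and the inputs up to time $0$. Therefore
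$$NQ_N(\pi J_i,\pi)=\sum_{t=1}^N\mathbf u_1(t)\mathbf g_i(t),\qquad\mathbf g=\Theta(\boldsymbol\eta+\boldsymbol\zeta).$$

Fix $\delta>0$ and condition on $(\boldsymbol\mu,\boldsymbol\zeta)$. Call a row $\Theta_j$ *bad* if $|\Theta_j(\boldsymbol\eta+\boldsymbol\zeta)|\le\delta|\Theta_j|$. Each row is bad with probability at most $c\delta$. By Markov's inequality, with probability at least $1-c\delta$ the bad rows carry at most half of $|\Theta|^2$. On this event, $|\mathbf g|\ge\delta|\Theta|/\sqrt2$.

Next condition on everything except $\mathbf u(1),\dots,\mathbf u(N)$. Choose $i$ with $\sum_t\mathbf g_i(t)^2\ge|\mathbf g|^2/n_y$. The density bound gives $N\Gamma_N\ge\delta|\mathbf g|/\sqrt{n_y}$ with probability at least $1-c\delta$.

Finally, put $\Omega_N^2=\sum_{1\le t'\le t\le N}|h_{t-t'}(t)|^4$. Then
$$n_y|\Theta|^2\ge\sum_{t'}(\operatorname{tr}\Theta_{t't'})^2=\sum_{t'}\Big(\sum_t|W_{tt'}|^2\Big)^2\ge\Omega_N^2 .$$
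Combining these estimates,
$$P\Big(N\Gamma_N\ge\frac{\delta^2\,\Omega_N}{\sqrt2\,n_y}\Big)\ge1-c\delta .$$
Since $\delta$ is arbitrary, it suffices to show that $N^{\beta-1}\Omega_N\to\infty$ in probability. There are three cases.

*Case $\beta>1/2$.* The terms with $t=t'$ give $\Omega_N^2\ge N$.

*Case $\alpha=4$, $\beta=1/2$.* Apply the ergodic theorem for each lag $L$. Almost surely, $\liminf\Omega_N^2/N\ge\sum_LE|h_L|^4$. This sum is infinite by Lemma 1.

*Case $\alpha<4$, $\beta>1-2/\alpha$.* Choose $\alpha<a<a'$ with $\beta>1-2/a'$. Apply Lemma 3 with $s=N^{1/a'}$ to get $L\le c\log N$. The matrices $h_L(1+jL)$, $1\le j\le(N-1)/L$, are independent. Each has norm at least $s$ with probability at least $N^{-a/a'}$. With probability tending to one, at least one of them does, and then $\Omega_N\ge N^{2/a'}$. ∎

*Proof of Theorem 2.* Let $\hat{\mathbf S}\in\mathcal C_N$, $f=\hat\pi-\pi$ and $d=\|f\|$. The series $f$ has a realization with matrices $X_\sigma=\operatorname{diag}(\hat M_\sigma,M_\sigma)$. The limit formula for $\rho_2$ gives $\rho_2(X)\le\max\{\rho,\rho_2(M)\}<1$.

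Lemma 5 and Lemma 4 with $q=2$ therefore apply to $f$, $\pi$, $fJ_i$ and $\pi J_i$, with one $\kappa$ for the whole class. By (12),
$$-Q_N(\pi J_i,\pi)=Q_N(fJ_i,\pi)+Q_N(\pi J_i,f)+Q_N(fJ_i,f).$$
Together with (10), this gives $\Gamma_N\le c(1+Z_N)(d+d^2)$. Hence, simultaneously for all $\hat{\mathbf S}\in\mathcal C_N$,
$$\Delta(\hat{\mathbf S})\ge c\min\Big\{1,\frac{\Gamma_N}{1+Z_N}\Big\}.$$
Since $Z_N\to0$ in probability, Lemma 6 completes the proof. ∎

### C. Proof of Theorem 3

We need two standard facts about realizations.

*Perturbation.* Let $f$ have a realization $(X,K,C)$ with $2\le q<\alpha(X)$. If this realization and $f_\epsilon$ are changed by at most a small $\delta$, then the resulting series $\hat f$ satisfies

$$
[\hat f-f]_{q,\kappa}\le c\delta\tag{13}
$$

for some fixed $\kappa<1$. To see this, replace the factors of $f_L$ one at a time. Independence and the locally uniform decay noted after Definition 1 give $\|\hat f_L-f_L\|_q\le c(L+1)\kappa_1^L\delta$ with $\kappa_1<1$.

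*Ho–Kalman formula* (see [2, Section V-A]). Let $(X,K,C)$ be a realization of $f$ of dimension $n$. Select $n$ rows of the matrices $CX_w$ to form $O$, and $n$ columns of the matrices $X_wK_\sigma$ to form $R$, always with $|w|<n$. If $H=OR$ is invertible, then

$$
\big(H^{-1}(OX_\sigma R),\ H^{-1}(OK_\sigma),\ CR\big)\tag{14}
$$

is isomorphic to $(X,K,C)$. The entries of $H$, $OX_\sigma R$, $OK_\sigma$ and $CR$ are entries of the $f_w$ with $|w|\le2n$. So (14) is a smooth function of finitely many coefficients wherever $\det H\neq0$. A minimal realization has a selection with $\det H\ne0$.

**Lemma 7.** Let $2\le q<\alpha$. There are $d_0>0$ and $\kappa<1$ with $[\pi]_{q,\kappa}<\infty$ such that the following holds. Every model of dimension $n$ with $d=\|\hat\pi-\pi\|\le d_0$ is isomorphic to a model within distance $cd$ of $\mathbf S$, and
$$[\hat\pi-\pi]_{q,\kappa}+[\hat G-G]_2\le cd .$$

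*Proof.* The realization (6) of $\pi$ is minimal, because $(M,K,C)$ is. Fix a selection for which $H$ is invertible. For small $d$, the same selection gives an invertible matrix for $\hat\pi$. By (14), after a change of basis the realization (6) of $\hat\pi$ is within $cd$ of that of $\pi$.

The matrices of $\hat{\mathbf S}$ are polynomial functions of this realization and of $\hat\pi_\epsilon$, which proves the first claim. The estimate follows from (13), applied to $\pi$ with exponent $q$ and to the realization $(A,B,C)$ of $G$ with exponent $2$. ∎

*Proof of Theorem 3.* Let
$$\mathcal L_N=\{\hat{\mathbf S}\in\mathcal M(n,\rho):V_N(\hat{\mathbf S})\le V_N(\mathbf S)\}.$$
For a model in $\mathcal L_N$, put $f=\hat\pi-\pi$ and $d=\|f\|$.

*Step 1: basic inequality.* Suppose that $[f]_{q,\kappa}\le cd$ and $[\pi]_{q,\kappa}<\infty$. Let $Z_N$ be given by Lemma 4 for this $q$ and $\kappa$ and for dimension $2n$. Since $Q(f,\pi)=0$,
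$$0\ge Q_N(f,f)+2Q_N(f,\pi)\ge c_1d^2-cZ_N(d^2+d).$$
Thus, on the event that $Z_N$ is below a fixed constant,

$$
d\le cZ_N .\tag{15}
$$

*Step 2: consistency and existence.* By Lemma 5, Step 1 applies with $q=2$ to all of $\mathcal L_N$. Hence $d\to0$ in probability, uniformly on $\mathcal L_N$.

Since $\rho_2(M)<\rho$, some closed ball around $\mathbf S$ lies in $\mathcal M(n,\rho)$. By Lemma 7, with probability tending to one, every model in $\mathcal L_N$ is isomorphic to a model in this ball. The criterion is continuous and invariant under isomorphism. Its minimum on the ball is therefore a minimum on $\mathcal M(n,\rho)$.

*Step 3: upper bound.* Let $q\in(2,4]$ with $q<\alpha$. By Step 2 and Lemma 7, Step 1 now applies with this $q$, with probability tending to one. From (15), (10) and Lemma 7,
$$\Delta(\hat{\mathbf S}_N)+\Delta^d(\hat{\mathbf S}_N)\le cZ_N=O_P(N^{2/q-1}).$$
The supremum of $1-2/q$ over the permitted $q$ is $\gamma$. If $\alpha>4$, then $q=4$ is permitted and gives $O_P(N^{-1/2})$.

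*Step 4: lower bound.* Every minimizer belongs to $\mathcal C_N$, so Theorem 2 gives the lower bound for $\Delta$. To transfer it to $\Delta^d$, keep $q$ and $Z_N$ as in Step 3, and let $\hat\pi$ belong to $\hat{\mathbf S}_N$.

We have $Q_N(\hat\pi J_i,\hat\pi)=0$ and $Q(\pi J_i,\pi)=0$. Hence
$$Q_N(\pi J_i,\pi)+Q(\hat\pi J_i,\hat\pi)=(Q_N-Q)(\pi J_i,\pi)-(Q_N-Q)(\hat\pi J_i,\hat\pi).$$
By bilinearity, Lemmas 4 and 7, and (15), the right side is at most $cZ_N(d+d^2)\le cZ_N^2$ in absolute value.

We now use the decomposition of the output:
$$\hat\pi\mathbf r=\hat h(G-\hat G)\mathbf u+\hat h\mathbf y^s,\qquad\hat\pi J_i\mathbf r=\hat h\,\iota_i\mathbf u_1 .$$
The last process is orthogonal to $\hat h\mathbf y^s$, because $\mathbf u$ has zero mean and is independent of $(\boldsymbol\mu,\mathbf v,\boldsymbol\eta)$. By Lemma 7, $[\hat h]_2$ is bounded, so (5) gives $|Q(\hat\pi J_i,\hat\pi)|\le c\|\hat G-G\|$. With probability tending to one, therefore,
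$$\Gamma_N\le c\,\Delta^d(\hat{\mathbf S}_N)+cZ_N^2 .$$

Let $\beta\in\mathcal I$ with $\beta<2\gamma$, and choose a permitted $q$ with $2(1-2/q)>\beta$. Then $N^\beta Z_N^2\to0$ in probability, and Lemma 6 gives $N^\beta\Delta^d(\hat{\mathbf S}_N)\to\infty$ in probability. The same follows for all larger $\beta$.

Steps 3 and 4 give $\Delta_N=N^{-\gamma+o_P(1)}$. If $\alpha\le4$, then $1/2\in\mathcal I$, so $N^{1/2}\Delta_N\to\infty$ in probability. Thus $\Delta_N=O_P(N^{-1/2})$ exactly when $\alpha>4$, that is, when $\rho_4(M)<1$. ∎

### D. Proof of Theorem 4

*Step 1: the covariance series.* Let
$$\Lambda_w=p_w^{-1}E[\mathbf r(t)\mathbf r(t-|w|)^T\boldsymbol\mu_w(t-1)].$$
The variables $\mathbf u(t)$ and $\mathbf e(t)$ are orthogonal to $\mathbf z_w^{\mathbf r}(t)$ for $w\in\Sigma^+$. Induction on $|w|$ in (2) therefore gives
$$\Lambda_{\sigma w}=\begin{bmatrix}C\\0\end{bmatrix}A_w\,E\big[(A_\sigma\mathbf x(t)+B_\sigma\mathbf u(t)+K_\sigma\mathbf e(t))\mathbf r(t)^T\big].$$
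So $\|\Lambda\|<\infty$, and $\Lambda$ has a minimal realization of some dimension $n'\le n$. By Lemma 1, this realization has $\rho_2<1$. The number $n'$ is the rank of the finite Hankel matrix with blocks $\Lambda_{\sigma w'w}$, whose rows are indexed by $w$ and columns by $(\sigma,w')$, with $|w|,|w'|<n$.

*Step 2: estimating $\Lambda$.* Each entry of $\Lambda_w$ has the form $Q(\phi,\psi)$, with $\phi$ supported on $\epsilon$ and $\psi$ on $w$. By (11) with $q=4$, its empirical version $Q_N(\phi,\psi)$ has error $O_P(N^{-1/2})$.

With probability tending to one, $n'$ is thus the number of singular values of the empirical Hankel matrix which exceed $N^{-1/4}$. Select an $n'\times n'$ submatrix with the largest absolute determinant. There are finitely many selections, so with probability tending to one the corresponding true submatrix is invertible.

Apply (14) to the empirical coefficients, and use the empirical $\Lambda_\epsilon$ as the constant term. If $n'=0$, keep only the constant term. By (13), the resulting series $\tilde\Lambda$ satisfies
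$$\delta_N:=3[\tilde\Lambda-\Lambda]_2=O_P(N^{-1/2}).$$

*Step 3: estimating the predictor.* Expand $Q(f,g)$ over pairs of words. A pair contributes only if one word is a suffix of the other, and the pair $(w,w'w)$ contributes $p_{w'w}\operatorname{tr}(f_w\Lambda_{w'}g_{w'w}^T)$. Hence
$$Q(f,g)=\langle f\Lambda,g\rangle+\langle f,g\Lambda\rangle-\langle f\Lambda_\epsilon,g\rangle .$$
Define the symmetric form $\tilde Q$ by the same formula with $\tilde\Lambda$. By (5),
$$|(\tilde Q-Q)(f,g)|\le\delta_N\|f\|\|g\| .$$

If $\delta_N\le c_1/2$, then $\tilde Q$ is coercive by (10). So $\tilde Q(f,f)$ has a unique minimizer $\tilde\pi$ on the closed affine space of series with $\|f\|<\infty$ whose constant term has first block $I$. This space contains $\pi$. For $g=\tilde\pi-\pi$ we have $\tilde Q(g,\tilde\pi)=0=Q(g,\pi)$, and therefore
$$\tfrac{c_1}2\|g\|^2\le\tilde Q(g,g)=(Q-\tilde Q)(g,\pi)\le\delta_N\|g\|\|\pi\| .$$
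Thus $\|\tilde\pi-\pi\|=O_P(N^{-1/2})$.

*Step 4: returning to the model class.* Choose $\tilde{\mathbf S}_N\in\mathcal M(n,\rho)$ whose series (6) minimizes the distance to $\tilde\pi$ up to $1/N$. The choice can be made measurably from a countable family whose series are dense among those of the class. If an earlier step is undefined, take the zero model.

Since $\mathbf S\in\mathcal M(n,\rho)$, the series of $\tilde{\mathbf S}_N$ is within $2\|\tilde\pi-\pi\|+1/N$ of $\pi$. The theorem now follows from (10) and Lemma 7. ∎
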